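\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}^{2}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Hidden budget constraints in optimal consumption from stochastic Volterra cash flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We consider consumption from a cash flow given by a linear stochastic Volterra equation with jumps. The kernels are square integrable and of convolution type, and the Brownian kernel is positive near the origin. We determine exactly when the cash flow can be kept nonnegative, and we show that this requirement hides an explicit family of pathwise budget constraints. For logarithmic recursive utility with full information and finite value, there is a unique optimal plan, characterised by a maximum principle with a sequence of multipliers. When the noise is Brownian and returns act through one completely monotone kernel in $L^{p}$, $p>2$, the optimal utility is continuous in the kernel except at the memoryless models, where we identify its directional limits. For example, under positive discounting the value of the fractional model does not tend to the classical value as $H\uparrow\frac12$.

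\section{Introduction}

This paper is about the way in which memory restricts what can be consumed from a risky cash flow. The model is the time-homogeneous form of the one proposed by Agram, {\O}ksendal and Yakhlef \cite{AOY}. If the amount $C(t)\geq0$ is consumed per unit of time, the cash flow $X=X^{C}$ satisfies
\begin{equation}
\begin{aligned}
X(t)=\xi&-\int_0^tC(s)ds+\int_0^t\alpha(t-s)X(s)ds+\int_0^t\beta(t-s)X(s)dB(s)\\
&+\int_0^t\int_{\R_0}\pi(t-s,e)X(s)\tilde N(ds,de),\qquad t\in[0,T].
\end{aligned}
\label{cash}
\end{equation}
Here $\xi>0$ is a constant, $B$ is a Brownian motion and $\tilde N(dt,de)=N(dt,de)-\nu(de)dt$ is an independent compensated Poisson random measure on $[0,T]\times\R_0$, with $\R_0=\R\setminus\{0\}$. They are defined on $(\Omega,\cF,P)$ and generate the augmented filtration $\mathbb F=\{\cF_t\}$.

The utility used in \cite{AOY} is the recursive utility of Duffie and Epstein \cite{DE} with an aggregator which is logarithmic in consumption and linear in continuation utility. With a deterministic discount factor $\lambda$, positive and continuous on $[0,T]$, its initial value is
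\[
J(C)=\E\Big[\int_0^T\lambda(t)\ln C(t)dt\Big].
\]
Consumption is written in \cite{AOY} as $C=cX$ with $c\geq0$, so the utility makes sense only if $X$ stays nonnegative. We call $C$ \emph{solvent} if $X^{C}\geq0$, and we study
\begin{equation}
V=\sup\{J(C):C\text{ solvent}\}.\label{problem}
\end{equation}
Without memory the optimal rate is
\begin{equation}
c^{0}(t)=\lambda(t)/\Lambda(t),\qquad\Lambda(t):=\int_t^T\lambda(s)ds,\label{merton}
\end{equation}
and Theorem 4.1 of \cite{AOY} asserts that this rate remains optimal with memory.

A simple case shows that the truth is quite different. Let $\pi=0$, $\alpha(t)=ae^{-\kappa t}$ and $\beta(t)=\sigma e^{-\kappa t}$, with $\sigma>0$. We shall see that for $\kappa<0$ no plan is solvent, while for every $\kappa>0$ all solvent plans satisfy
\begin{equation}
\int_0^TC(t)dt\leq\xi\quad\text{a.s.}\label{cake}
\end{equation}
Thus no gains can be consumed, however large $a$ is and however small $\kappa$ is. The reason is that the noise may wipe out the cash at any moment, while past gains keep fading. The rate \eqref{merton} violates \eqref{cake} and makes $X$ negative with positive probability.

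We prove the following.
\begin{itemize}
\item For arbitrary square integrable $\alpha,\beta,\pi$ with $\beta>0$ near $0$, a solvent plan exists if and only if the explicit condition (S) of Section 2 holds. We also find the exact set of states from which solvency can be maintained (Corollary \ref{class}).
\item If moreover $V>-\infty$, then \eqref{problem} has a unique solution among $\mathbb F$-predictable plans. It is characterised by a necessary and sufficient maximum principle with a sequence of multipliers (Theorem \ref{opt}).
\item Let $\pi=0$, $\alpha=aK$ and $\beta=\sigma K$, with $K$ completely monotone and in $L^p$, $p>2$. Then $V$ is continuous at $K$ if and only if $K$ is not constant. When the memory vanishes with a limiting shape, the limit is the classical problem with additional pathwise constraints, and we determine exactly when these are costly (Theorem \ref{stab} and Section 5).
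\end{itemize}
We do not treat non-convolution kernels or the case $\beta=0$, and we do not obtain a closed formula for the optimal plan.

Positivity of Volterra equations without control has been studied extensively. See \cite{CN} for deterministic equations, and \cite{AAS}, \cite{ALP}, \cite{Al}, \cite{AS}, \cite{CF} and \cite{WY} for sufficient conditions, comparison theorems and counterexamples in the stochastic case. The works nearest to our Section 2 are \cite{AE} and \cite{CT}, which construct invariant sets of forward curves for affine equations. The use of the resolvent of the first kind and of large negative drifts to describe such sets goes back to these papers and to \cite{ALP}. Here there are three unrelated kernels with no regularity, and necessity has to be proved against a consumer who reacts to the noise. Our constraints are relatives of the natural borrowing limit of \cite{Ai}, which is known to survive when the probability of zero income tends to zero \cite{Ca}. For unconstrained linear-quadratic Volterra problems, by contrast, the value is stable under approximation of the kernel \cite{AMP}.

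\section{Solvency of Volterra cash flows}

Functions are extended by zero to negative arguments, and $*$ denotes convolution. Thus $1*f$ is the primitive of $f$. Measures on $[0,T)$ are finite on compact sets, and monotonicity of functions is understood up to null sets. We write $\pi_e=\pi(\cdot,e)$. The letter $M$ denotes constants which may change from line to line.

\medskip
\textbf{Assumptions (H.1)}
\begin{itemize}
\item $\alpha,\beta\in L^2(0,T)$ and $\pi\in L^2(dt\times\nu)$.
\item $\beta>0$ a.e.\ on some interval $(0,\delta)$.
\end{itemize}
Up to the sign of $B$, this allows every continuous $\beta$ with $\beta(0)\neq0$, and all fractional kernels in $L^2$.

Let $\LL$ be the space of predictable processes in $L^2(dt\times P)$. Inequalities between processes hold $dt\times P$-a.e. Let $\cT X$ be the sum of the last three terms of \eqref{cash}. Then
\begin{equation}
\E[(\cT X)^2]\leq k_0*\E[X^2],\qquad k_0:=2\Big(T\alpha^2+\beta^2+\int_{\R_0}\pi_e^2\,\nu(de)\Big)\in L^1(0,T).\label{bound}
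\end{equation}
So $\cT$ is a contraction of $\LL$ for the norm with weight $e^{-zt}$ when $z$ is large, and $\cR:=(I-\cT)^{-1}$ is bounded. A \emph{plan} is a predictable $C\geq0$ with $\E[(\int_0^TC\,dt)^2]<\infty$. Its cash flow is $X^C=\cR(\xi-1*C)$. In particular, $X^0$ is the cash flow without consumption.

The state at time $t$ is the \emph{forward curve}
\begin{align*}
G_t(u):=\ind_{\{u>t\}}\Big[\xi&-\int_0^tC(s)ds+\int_0^t\alpha(u-s)X(s)ds+\int_0^t\beta(u-s)X(s)dB(s)\\
&+\int_0^t\int_{\R_0}\pi_e(u-s)X(s)\tilde N(ds,de)\Big].
\end{align*}
Reading the integrals as $L^2(0,T)$-valued, we obtain a c\`adl\`ag process $G$ in $L^2(0,T)$, and
\begin{equation}
X\ind_{(t,T)}=G_t-1*(C\ind_{(t,T)})+\cT(X\ind_{(t,T)}).\label{restart}
\end{equation}

\textbf{Condition (S).} There is a nonnegative measure $L=\ell_0\delta_0+\ell(t)dt$ on $[0,T)$ with $\beta*L=1$, such that the functions $h:=\ell-L*\alpha$ and $j_e:=L*\pi_e$ have the following properties on $(0,T)$:
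\begin{enumerate}
\item for $\nu$-a.e.\ $e$, the function $j_e$ is nondecreasing and $j_e(0+)\geq-\ell_0$;
\item $h$ is nonincreasing, and $dh+\int_{\R_0}dj_e\,\nu(de)\leq0$.
\end{enumerate}

At most one signed measure satisfies $\beta*L=1$, because two solutions obey $1*L=L'*\beta*L=1*L'$. Whenever a nonnegative solution $L$ exists, we define the \emph{solvency cone}
\[
\Gamma:=\{g\in L^2(0,T):\ L*g\text{ is nonnegative and nondecreasing}\}.
\]
This is a closed convex cone. It consists of those $g\in L^2(0,T)$ which equal $\beta*\mu$ for a measure $\mu\geq0$, and it contains every $\ind_{(t,T)}$.

Our main tool is the following family of weights. Let $\theta(t)$ and $\psi(t,e)\geq-1$ be bounded and deterministic, with $\psi=0$ for $e$ outside a set of finite $\nu$-measure. Let $W=W^{\theta,\psi}$ be the terminal value of the stochastic exponential of $\int\theta\,dB+\iint\psi\,d\tilde N$. It is nonnegative and square integrable, with mean one. If $X=\cR g$, the It\^o isometry shows that $x:=\E[WX]$ solves
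\begin{equation}
x=\E[Wg]+\alpha*x+\beta*(\theta x)+\int_{\R_0}\pi_e*(\psi(\cdot,e)x)\,\nu(de).\label{mean}
\end{equation}

\subsection{A sufficient condition}

The next proof represents \eqref{mean} by means of a subordinator, in the spirit of the continuum pinning model \cite{CSZ}. It requires no regularity of paths.

\begin{theorem}\label{suff}
Assume (H.1) and (S), and let $g\in\LL$. Then $\cR g\geq0$ in each of the following cases:
\begin{description}
\item[(a)] for some $t$, $g$ is $\cF_t$-measurable, takes values in $\Gamma$ and vanishes on $(0,t)$;
\item[(b)] $g=1*C$ for a plan $C$, or $g=\beta*f$ with $0\leq f\in\LL$.
\end{description}
In particular, the zero plan is solvent and $X^C$ is nonincreasing in $C$.
\end{theorem}

\begin{proof}
We have $\cR(\zeta g)=\zeta\cR g$ if $\zeta$ is bounded and $\cF_t$-measurable and $g$ vanishes on $(0,t)$. By linearity, continuity and approximation with simple processes, it is enough to treat a deterministic $g=\beta*\mu\in\Gamma$. Put $X=\cR g$. Fix $T'<T$ and a bounded function $\varphi\geq0$. We work on $[0,T')$ and prove that
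\[
Y:=\int_0^{T'}\varphi(t)X(t)dt\geq0\quad\text{a.s.}
\]
Divide $[0,T')$ into finitely many intervals $I_i$, and take finitely many disjoint sets $E_k$ with $0<\nu(E_k)<\infty$. Let $\theta=\theta_i$ on $I_i$, let $\psi=\psi_{ik}>-1$ on $I_i\times E_k$, and let $\psi=0$ elsewhere. Write $\psi_k(t)$ for the value of $\psi(t,\cdot)$ on $E_k$.

\emph{Step 1: A formula for $\E[WY]$.} By (S),
\[
\int_{E_k}j_e\,\nu(de)=z_k+1*\Pi_k,\qquad z_k\geq-\ell_0\nu(E_k),
\]
where the $\Pi_k$ are finite nonnegative measures on $(0,T')$. For a large constant $b$, the function $\bar\Pi:=h+\sum_k1*\Pi_k+b$ is nonnegative, nonincreasing and integrable on $(0,T')$. Convolving \eqref{mean} with $L$ gives
\begin{equation}
\ell_0x+\bar\Pi*x=1*(\mu+qx+\mathcal Jx),\label{sub}
\end{equation}
where
\[
q:=b+\theta+\sum_kz_k\psi_k,\qquad\mathcal Jx:=\sum_k\Pi_k*((1+\psi_k)x).
\]
Let $S$ be a subordinator, on an auxiliary space, with drift $\ell_0$ and L\'evy tail $\bar\Pi\ind_{(0,T')}$. The identity $\ell_0\beta+\beta*h=1-1*\alpha$ shows that either $\ell_0>0$ or $h$ is unbounded at $0$. Hence $S$ is strictly increasing, and its potential measure $U$ has no atom at $0$. Laplace transforms give $U*(\ell_0\delta_0+\bar\Pi)=1$, so \eqref{sub} becomes
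\[
x=U*(\mu+qx+\mathcal Jx).
\]
Since $\int e^{-zt}U(dt)\to0$ as $z\to\infty$, the Neumann series of this equation converges absolutely. We regroup it as $x=\sum_{n\geq0}(U^q\mathcal J)^nU^q\mu$, where
\[
\int\varphi\,d(U^q\mu)=\int\mu(ds)\,\mathbf E\Big[\int_0^\infty\varphi(s+S_r)\exp\Big(\int_0^rq(s+S_v)dv\Big)dr\Big]
\]
and $\varphi$ is taken to be zero after $T'$. The last formula follows by expanding the exponential and using the Markov property of $S$.

The $n$th term is an integral over paths made of $n+1$ stretches of $S$, separated by $n$ jumps drawn from the measures $\Pi_k$. Let $\tau_i$ be the time which such a path spends in $I_i$, and let $n_{ik}$ be its number of jumps of type $k$ starting in $I_i$. The path increases at speed at least $\ell_0$, so $\ell_0\tau_i\leq|I_i|$. Thus there is a nonnegative measure $m$, independent of $(\theta,\psi)$ and carried by $\{\ell_0\tau_i\leq|I_i|\text{ for all }i\}$, such that
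\begin{equation}
\E[WY]=\int\prod_ie^{\tau_i\theta_i}\prod_{i,k}e^{z_k\tau_i\psi_{ik}}(1+\psi_{ik})^{n_{ik}}\,m(d\tau,dn).\label{mixture}
\end{equation}

\emph{Step 2: Inversion.} Let $\mathcal H$ be generated by the increments $B_i$ of $B$ over $I_i$ and by the counts $N_{ik}=N(I_i\times E_k)$. Under $WdP$ these variables are independent. The variable $B_i$ is normal with mean $\theta_i|I_i|$ and variance $|I_i|$, and $N_{ik}$ is Poisson with mean $(1+\psi_{ik})v$, where $v=|I_i|\nu(E_k)$. Therefore
\begin{align*}
e^{\tau\theta_i}&=\E\Big[W\exp\Big(\frac{\tau B_i}{|I_i|}-\frac{\tau^2}{2|I_i|}\Big)\Big],\\
e^{y\psi_{ik}}(1+\psi_{ik})^n&=\E\Big[W\ind_{\{N_{ik}\geq n\}}\frac{e^{-y}N_{ik}!}{v^n(N_{ik}-n)!}\Big(1+\frac yv\Big)^{N_{ik}-n}\Big].
\end{align*}
For $y=z_k\tau_i$ we have $y\geq-v$, so both integrands are nonnegative. Inserting them in \eqref{mixture}, we obtain an $\mathcal H$-measurable $Y'\geq0$ with $\E[WY']=\E[WY]$ for all $\theta_i\in\R$ and $\psi_{ik}>-1$.

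Now $W$ is a constant multiple of $\exp(\sum\theta_iB_i+\sum N_{ik}\ln(1+\psi_{ik}))$. Uniqueness of Laplace transforms gives $\E[Y|\mathcal H]=Y'\geq0$. Finally, let $\mathcal H$ increase to $\cF_{T'}$. Martingale convergence yields $Y\geq0$.
\end{proof}

\subsection{A necessary condition}

We now show that no consumption policy can compensate for a failure of (S). We begin with a deterministic lemma.

\begin{lemma}\label{compact}
Assume (H.1) and let $g\in L^1(0,T)$. Suppose that for every $n$ there are $0\leq x_n\in L^1(0,T)$ and a measure $\mu_n\geq nx_n(t)dt$ with
\[
x_n+\beta*\mu_n=g+\alpha*x_n.
\]
Then $g=\beta*\mu$ for some measure $\mu\geq0$ on $[0,T)$.
\end{lemma}

\begin{proof}
Put $\beta_1=\beta\ind_{(0,\delta)}$ and $\beta_2=\beta-\beta_1$. Let $t\leq T$ and suppose that $\mu_n[0,t-\delta]$ is bounded, which is trivial for $t<\delta$. Then $|\beta_2|*\mu_n$ is bounded in $L^1(0,t)$. Since
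\[
x_n+\beta_1*\mu_n\leq|g|+|\beta_2|*\mu_n+|\alpha|*x_n,
\]
Gronwall's inequality bounds first $x_n$ and then $\beta_1*\mu_n$ in $L^1(0,t)$. Hence $\mu_n[0,t']$ is bounded for every $t'<t$. By induction this holds for every $t'<T$. It follows that $x_n\to0$ in each $L^1(0,t')$, and that a subsequence of $\mu_n$ converges vaguely on $[0,T)$. We pass to the limit in the sense of distributions.
\end{proof}

\begin{theorem}\label{nec}
Assume (H.1) and let $C$ be a solvent plan. Then (S) holds and, almost surely, $G_t\in\Gamma$ for all $t<T$.
\end{theorem}

\begin{proof}
For a weight $W$ we write $x=\E[WX^C]\geq0$ and $c=\E[WC]\geq0$. Then $c\in L^1$, and \eqref{mean} shows that $x$ is continuous with $x(0)=\xi$.

\emph{Step 1: The measure $L$.} With $\theta=-n$ and $\psi=0$, equation \eqref{mean} reads
\[
x+n\beta*x-\alpha*x=1*(\xi\delta_0-c).
\]
The convolution inverse of $\xi\delta_0-c$ is the finite nonnegative measure $\sum_{k\geq0}\xi^{-k-1}c^{*k}$ on $[0,T]$. Convolving $x$ with it, we obtain $x_n\geq0$ with $x_n+n\beta*x_n=1+\alpha*x_n$. Lemma \ref{compact} gives $L\geq0$ with $\beta*L=1$. In particular, $\Gamma$ is defined.

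\emph{Step 2: The forward curve.} Fix $t$ and $A\in\cF_t$, and take $\theta=-n\ind_{(t,T)}$, $\psi=0$. Put $x_n=\E[\ind_AWX^C]\ind_{(t,T)}$ and $c_n=\E[\ind_AWC]\ind_{(t,T)}$. By \eqref{restart} and \eqref{mean},
\[
x_n+\beta*(nx_n+L*c_n)=\E[\ind_AG_t]+\alpha*x_n.
\]
So $\E[\ind_AG_t]\in\Gamma$ by Lemma \ref{compact}. Since $\Gamma$ is a countable intersection of closed half-spaces through the origin, $G_t\in\Gamma$ a.s. By right-continuity this holds for all $t$ simultaneously.

\emph{Step 3: Monotonicity.} Let $\psi$ be independent of time, and put $\alpha_\psi=\alpha+\int\pi_e\psi(e)\nu(de)$. For $0\leq\varphi\in C_c^\infty(0,T)$ define the smooth functions
\[
\Phi(s)=\int\varphi(s+v)L(dv)\geq0,\qquad\Psi(s)=\int\varphi'(s+v)(L-L*\alpha_\psi)(dv).
\]
We claim that $\Psi(0)\geq0$.

Take a constant $\theta=k>0$ and a time $t>0$ to the left of the support of $\varphi$. Let $x^t$ and $c^t$ be the restrictions of $x$ and $c$ to $[0,t]$. By Step 2 the function
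\[
\E[WG_t]=\xi-1*c^t-x^t+\alpha_\psi*x^t+k\beta*x^t
\]
belongs to $\Gamma$. We convolve it with $L$ and integrate against $-\varphi'$. The last term contributes nothing, because $1*x^t$ is constant on the support of $\varphi$. Hence
\begin{equation}
0\leq\xi\Phi(0)-\int_0^t\Phi c\,ds+\int_0^t\Psi x\,ds.\label{test}
\end{equation}
Suppose that $\Psi(0)<0$. If $\Phi(0)=0$, then \eqref{test} fails for small $t$. Otherwise fix $t$ and $\varepsilon>0$ such that $\Psi\leq-\varepsilon$ and $\Phi\geq\varepsilon$ on $[0,t]$, with $t<\delta$. The constants $M$ below do not depend on $k$.

The function $y:=\xi-1*c$ is nonincreasing, and
\begin{equation}
y=x-\alpha_\psi*x-k\beta*x.\label{yeq}
\end{equation}
Let $t_1=\sup\{s\leq t:y(s)\geq0\}$. Integration by parts, monotonicity of $y$, and the inequality $y\leq x+|\alpha_\psi|*x$ on $[0,t]$ give
\[
\xi\Phi(0)-\int_0^{t_1}\Phi c\,ds=y(t)^+\Phi(t_1)-\int_0^{t_1}\Phi'y\,ds\leq M\int_0^{t/2}y^+ds\leq M\int_0^{t/2}x\,ds.
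\]
Also $\int_{t_1}^t\Phi c\,ds\geq\varepsilon y(t)^-$. Therefore \eqref{test} implies
\[
\varepsilon\Big(y(t)^-+\int_0^tx\,ds\Big)\leq M\int_0^{t/2}x\,ds.
\]
On the other hand, integrating \eqref{yeq} over $[0,t]$ gives
\[
k\int_0^{t/2}\beta\,ds\int_0^{t/2}x\,ds\leq M\Big(y(t)^-+\int_0^tx\,ds\Big).
\]
Since $\int_0^{t/2}x\,ds>0$, these two inequalities are incompatible for large $k$. This proves the claim.

For $\psi=0$, the claim says that $L-L*\alpha$ is a nonincreasing function on $(0,T)$. Thus $L=\ell_0\delta_0+\ell\,dt$ and $h$ is nonincreasing. For $\psi=r\ind_E$, with $r\geq-1$ and $\nu(E)<\infty$, it says that $h-r\int_Ej_e\,\nu(de)$ is nonincreasing. Letting $r\to\infty$ and varying $E$, we see that $j_e$ is nondecreasing for a.e.\ $e$. Taking $r=-1$ and $E\uparrow\R_0$ gives the second part of (S).

\emph{Step 4: The size of the jumps.} At an atom $(s,e)$ of $N$ we have $G_s=G_{s-}+X^C(s)\pi_e(\cdot-s)$. The right-hand side is predictable. By Step 2 and the compensation formula, it lies in $\Gamma$ for a.e.\ $(\omega,s,e)$. With $W=1$ we obtain
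\[
\E[G_s]+x(s)\pi_e(\cdot-s)\in\Gamma\quad\text{for a.e. }(s,e).
\]
The function $\E[G_s]$ vanishes before $s$ and has right limit $x(s)$ at $s$. So $L*\E[G_s]$ has right limit $\ell_0x(s)$ there, and $x(s)(\ell_0+j_e(0+))\geq0$. As $x(s)>0$ for small $s$, the proof is complete.
\end{proof}

\begin{corollary}\label{class}
Assume (H.1). A solvent plan exists if and only if (S) holds. In that case a plan $C$ agrees on $[0,t]$ with a solvent plan if and only if $X^C\geq0$ on $[0,t]$ and $G_t\in\Gamma$ a.s.
\end{corollary}

\begin{proof}
Combine Theorems \ref{suff} and \ref{nec}. For the last implication, stop consuming at time $t$. By \eqref{restart}, the cash flow after $t$ is then $\cR G_t\geq0$.
\end{proof}

\begin{example}[One kernel]\label{one}
Let $\alpha=aK$, $\beta=\sigma K$ and $\pi_e=eK$ satisfy (H.1), with $\sigma>0$. Then \eqref{cash} becomes
\[
X(t)=\xi-\int_0^tC(s)ds+\int_0^tK(t-s)X(s)dZ(s),\qquad dZ=a\,dt+\sigma dB+\int_{\R_0}e\tilde N(dt,de).
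\]
In this model we always normalise $L$ by $K*L=1$. Condition (S) then says that $L\geq0$ with $\ell$ nonincreasing, i.e.\ $K$ is completely positive in the sense of \cite{CN}, and that $\nu(-\infty,-\ell_0)=0$. For $u>t$,
\begin{equation}
(L*G_t)(u)=\xi L[0,u]-\int_0^tL[0,u-s]C(s)ds-\int_0^t\ell(u-s)X(s)ds+\int_0^tXdZ.\label{LG}
\end{equation}
If $\ell\in C^1(0,T]$, differentiation in $u$ shows that every solvent plan obeys the \emph{budget constraints}
\begin{equation}
\int_0^t\ell(u-s)C(s)ds\leq\xi\ell(u)-\int_0^t\ell'(u-s)X(s)ds,\qquad0\leq t<u\leq T,\quad\text{a.s.}\label{budget}
\end{equation}
They are unchanged when $\ell$ is multiplied by a positive constant. This is why they do not disappear when the memory becomes weak.
\end{example}

\section{Existence and uniqueness of the optimal plan}

For a multiplier $0\leq\eta\in\LL$, let $y=\cR^*\eta$. By the duality formulas for the Hida-Malliavin derivatives $D_t$ and $D_{t,e}$ (see the appendix of \cite{AOY}), $y$ is the unique solution in $\LL$ of the backward Volterra equation
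\begin{align*}
y(t)=\eta(t)+\int_t^T\Big\{&\alpha(s-t)\E[y(s)|\cF_t]+\beta(s-t)\E[D_ty(s)|\cF_t]\\
&+\int_{\R_0}\pi_e(s-t)\E[D_{t,e}y(s)|\cF_t]\nu(de)\Big\}ds.
\end{align*}
The \emph{adjoint process} is $p^\eta(t):=\E[\int_t^Ty(s)ds|\cF_t]$. For every plan $C$,
\begin{equation}
\E\int_0^T\eta X^Cdt+\E\int_0^Tp^\eta C\,dt=\xi p^\eta(0).\label{dual}
\end{equation}
With Theorem \ref{suff} in hand, we can use the convex duality method of \cite{KS}.

\begin{theorem}\label{opt}
Assume (H.1) and $V>-\infty$. Then $V$ is finite and there is a unique optimal plan. A solvent plan $C$ with $J(C)>-\infty$ is optimal if and only if there are multipliers $\eta_n$ such that
\begin{equation}
\E\int_0^T|p^{\eta_n}C-\lambda|\,dt\to0,\qquad\E\int_0^T\eta_nX^Cdt\to0.\label{mp}
\end{equation}
\end{theorem}

\begin{proof}
Since a solvent plan exists, (S) holds. For a solvent plan, both $X^C$ and $1*C$ lie between $0$ and $\xi+\cT X^C$. By \eqref{bound} and Gronwall's inequality,
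\begin{equation}
\operatorname*{ess\,sup}_t\E[X^C(t)^2]+\E\Big[\Big(\int_0^TC\,dt\Big)^2\Big]\leq M,\label{apriori}
\end{equation}
with $M$ independent of $C$. Hence $V<\infty$, and the processes $(\ln C)^+$ are uniformly integrable.

By Section \ref{convex} and concavity, there is a maximising sequence $C_n$ which converges a.e.\ to some $C$. The plans $C_n\wedge k$ are solvent by Theorem \ref{suff}. Letting $n\to\infty$ and then $k\to\infty$, we find that $C$ is a solvent plan. It is optimal by Fatou's lemma, and unique by strict concavity.

Since $X^C$ is nonincreasing in $C$, \eqref{dual} shows that $p^\eta\geq0$. Suppose that \eqref{mp} holds. Then $\xi p^{\eta_n}(0)\to\Lambda(0)$, and $p^{\eta_n}\to\lambda/C$ in measure. By \eqref{dual} and Fatou's lemma,
\begin{equation}
\E\int_0^T\lambda\,\frac{C'}{C}\,dt\leq\Lambda(0)\quad\text{for all solvent }C'.\label{foc}
\end{equation}
As $\ln r\leq r-1$, this gives $J(C')\leq J(C)$.

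Conversely, let $C$ be optimal. Differentiating $J$ along the segment from $C$ to $C'$ gives \eqref{foc}, by monotone convergence. Let $\mathcal D$ be the convex set of (predictable versions of) the $p^\eta$ with $\xi p^\eta(0)\leq1$. If $C'$ is in the polar of $\mathcal D$, then \eqref{dual} and homogeneity give $\E\int_0^T\eta X^{C'\wedge k}dt\geq0$ for all $\eta$. So $C'\wedge k$ is solvent for every $k$. By \eqref{foc}, $\lambda/(\Lambda(0)C)$ belongs to the bipolar of $\mathcal D$.

The bipolar theorem now provides $\eta_n$ with $\xi p^{\eta_n}(0)\leq\Lambda(0)$ and $\liminf p^{\eta_n}\geq\lambda/C$. Hence $(\lambda-p^{\eta_n}C)^+\to0$ in $L^1$. Together with \eqref{dual} and $\Lambda(0)=\int_0^T\lambda\,dt$, this proves \eqref{mp}.
\end{proof}

\section{Dependence of the optimal utility on the kernel}

\textbf{Assumptions (H.2)}
\begin{itemize}
\item $\pi=0$, $\alpha=aK$ and $\beta=\sigma K$, where $a\in\R$ and $\sigma>0$ are fixed.
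\item For a fixed $p>2$, $K$ belongs to the class $\mathcal M_p$ of nonzero completely monotone functions on $(0,\infty)$ which lie in $L^p(0,T)$.
\end{itemize}
By Section \ref{cm}, $K*L=1$ with $L=\ell_0\delta_0+\ell\,dt\geq0$ and $\ell$ completely monotone. Thus (S) holds, and $\ell>0$ unless $K$ is constant. We write $V(K)$ for the value \eqref{problem}.

For a completely monotone $w$, put
\[
F^C_t(u):=\xi w(u)-\int_0^tw(u-s)C(s)ds-\int_0^tw'(u-s)X^C(s)ds,\qquad0\leq t<u\leq T.
\]
This expression is affine and nonincreasing in $C$. Let $\cA(K,w)$ be the set of plans which are solvent for $K$ and satisfy $F^C\geq0$ a.s., and let $V(K,w)$ be the supremum of $J$ over this set. By \eqref{budget}, $V(K,\ell)=V(K)$.

\begin{theorem}\label{stab}
Assume (H.2). Let $K_n\in\mathcal M_p$ be nonconstant, with associated functions $\ell_n$, and let $K_n\to K\in\mathcal M_p$ in $L^p(0,T)$.
\begin{description}
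\item[(i)] If $K$ is not constant, then $V(K_n)\to V(K)$.
\item[(ii)] If $K=1$ and there are constants $d_n>0$ such that $d_n\ell_n\to w$ pointwise on $(0,T)$, with $0<w<\infty$, then $V(K_n)\to V(1,w)$.
\item[(iii)] In case (ii), $V(1,w)=V(1)$ if $t\mapsto\Lambda(t)w(T-t)$ is nondecreasing on $[0,T)$. Otherwise $V(1,w)<V(1)$.
\end{description}
All these values are finite. In (i) and (ii) the optimal plans converge in $dt\times P$-measure to the unique solution of the limit problem.
\end{theorem}

We first put the two cases in a common form. In case (i), $L_n[0,t]\int_0^{T-t}K_n\,ds\leq T$, and every vague limit point $L'$ of $L_n$ on $[0,T)$ satisfies $K*L'=1$. Hence $L_n\to L$, and by monotonicity $\ell_n\to\ell$ on $(0,T)$. We then take $d_n=1$ and $w=\ell$. In both cases Section \ref{cm} gives
\begin{equation}
w_n(t):=d_n\ell_n(t)=\int e^{-yt}\rho_n(dy),\qquad w(t)=\int e^{-yt}\rho(dy),\qquad\rho_n\to\rho\text{ vaguely},\label{shape}
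\end{equation}
and we must show that $V(K_n)\to V(K,w)$. By \eqref{bound}, the operators $\cT_n$ and $\cR_n$ associated with $K_n$ converge in norm to $\cT$ and $\cR$, and the constant in \eqref{apriori} is uniform in $n$.

The difficulty is that cash flows converge only in mean, whereas solvency has to hold almost surely. Our first lemma supplies a plan to fall back on. The halving argument in its proof follows an idea of Mueller \cite{Mu}.

\begin{lemma}\label{safe}
Under (H.2), $X^0$ has a continuous and strictly positive version. The plan
\[
\hat C(t):=\frac{m(t)}T,\qquad m(t):=\min_{s\leq t}X^0(s),
\]
is solvent, and $\E\int_0^T(\ln\hat C)^2dt$ is bounded uniformly over $L^p$-bounded subsets of $\mathcal M_p$.
\end{lemma}

\begin{proof}
Since $K$ is nonnegative and nonincreasing,
\[
\int_0^{T-r}(K(t)-K(t+r))^2dt\leq\int_0^rK(t)^2dt\leq\|K\|_p^2\,r^{1-2/p}.
\]
The Burkholder--Davis--Gundy inequality and Kolmogorov's criterion give a H\"older continuous version of $X^0$, with moment bounds which depend on $K$ only through a bound on $\|K\|_p$. So there is a uniform $r_0>0$ with $P(m(r_0)>\xi/2)\geq\frac12$.

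Take $C=0$ in \eqref{LG}. Convolving \eqref{cash} with $L$ shows that \eqref{LG} tends to $\ell_0X^0(t)\geq\ell_0m(t)$ as $u\downarrow t$. Its derivative is
\[
\xi\ell(u)-\int_0^t\ell'(u-s)X^0(s)ds\geq m(t)\ell(u-t).
\]
Hence $G_t-m(t)\ind_{(t,T)}\in\Gamma$, and Theorem \ref{suff} yields
\begin{equation}
X^0\geq\cR\big(m(t)\ind_{(t,T)}\big).\label{super}
\end{equation}
Averaging over $t$ gives $X^0\geq\cR(1*\hat C)$. Thus $\hat C$ is solvent.

By discrete approximation, \eqref{super} also holds at a stopping time $\tau$. After $\tau$, its right-hand side is $m(\tau)$ times a shifted copy of $X^0/\xi$ which is independent of $\cF_\tau$. Let $\tau_k$ be the hitting time of $2^{-k}\xi$ by $X^0$, and let it be infinite if this level is not reached. On $\{\tau_k\leq T\}$, the event $\tau_{k+1}>(\tau_k+r_0)\wedge T$ has conditional probability at least $\frac12$ given $\cF_{\tau_k}$. It can occur for at most $T/r_0+1$ such indices $k$. So the number of $k$ with $\tau_k\leq T$ has a uniform exponential tail, and the same is true of $\ln(\xi/m(T))$.
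\end{proof}

In particular, for solvent $C$ we have $X^{(1-\varepsilon)C}\geq\varepsilon X^0>0$. Under (H.2) the value is therefore unchanged if, as in \cite{AOY}, we allow only plans of the form $cX$.

\begin{lemma}\label{recover}
In the situation of Theorem \ref{stab}, every $C\in\cA(K,w)$ is the limit in measure of plans $C_n$ which are solvent for $K_n$.
\end{lemma}

\begin{proof}
The set of such limits is closed under convergence in measure. The plans
\[
\min\{(1-\varepsilon)C,\ k\varepsilon X^0\}\ind_{[0,T-1/k]}
\]
tend to $C$ as $k\to\infty$ and then $\varepsilon\to0$. Their cash flows are at least $\varepsilon X^0$, and their functions $F$ are at least $\varepsilon\xi w(T)$. So we may assume that $X=X^C>0$ and that
\[
C=cX,\qquad0\leq c\leq k,\qquad c=0\text{ after some }T'<T,\qquad F^C\geq3b
\]
for constants $k,b>0$.

\emph{Step 1: Removing the fast modes.} For $R\geq k$, let $\chi_R(y)=\min\{1,(R+1-y)^+\}$. Replacing $\rho$ by $\chi_R\rho$ in $F^C$, we obtain
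\begin{equation}
F^R_t(u):=\int\chi_R(y)e^{-yu}\Big[\xi+\int_0^te^{ys}(y-c(s))X(s)ds\Big]\rho(dy).\label{FR}
\end{equation}
This is continuous on the compact set $\Delta=\{0\leq t\leq T',\ t\leq u\leq T\}$. The bracket is positive for $y\geq k$, so $F^R$ increases with $R$. Its limit is at least $3b$ when $u>t$. The same holds when $u=t$, by monotone convergence on $\{y\geq k\}$ as $u\downarrow t$. By compactness, $\min_\Delta F^R>2b$ for all large $R$, almost surely. Given $\varepsilon'\in(0,1)$, fix $R$ so that this inequality has probability at least $1-\varepsilon'$.

\emph{Step 2: The plan.} Let $X_n$ solve $X_n=\xi-1*(cX_n)+\cT_nX_n$. Then $X_n\to X$ in $\LL$. Define $F^n$ by \eqref{FR} with $(\rho_n,X_n)$ in place of $(\rho,X)$. By \eqref{shape}, $F^n\to F^R$ uniformly on $\Delta$, in probability. Put
\[
\tau_n:=T'\wedge\inf\Big\{t:\min_{t\leq u\leq T}F^n_t(u)\leq b\Big\},\qquad C_n:=cX_n\ind_{[0,\tau_n]}.
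\]
Then $\liminf P(\tau_n=T')\geq1-\varepsilon'$, and $C_n=cX_n$ on this event. The deterministic function $F^n_0$ exceeds $b$ for large $n$, so $F^n_t\geq b$ for $t\leq\tau_n$. As $\varepsilon'$ is arbitrary, it only remains to show that $\tilde X:=\cR_n(\xi-1*C_n)$ is nonnegative for such $n$. This also gives $C_n\geq0$, because $\tilde X=X_n$ up to $\tau_n$.

\emph{Step 3: Solvency.} Put $\tilde c=c\ind_{[0,\tau_n]}$, so that $C_n=\tilde c\tilde X$. Split $L_n$ into a slow and a fast part:
\[
\ell^{s}(t):=d_n^{-1}\int\chi_R(y)e^{-yt}\rho_n(dy),\qquad L^{f}:=L_n-\ell^{s}dt\geq0,\qquad v:=-(\ell^{s})'\geq0.
\]
By the choice of $\tau_n$, the process
\[
f:=\xi\ell^{s}-\ell^{s}*C_n+v*(\tilde X\ind_{[0,\tau_n]})
\]
satisfies $f(t)=d_n^{-1}F^n_{t\wedge\tau_n}(t)\geq0$. Using $1=K_n*L^{f}+K_n*\ell^{s}$, we rewrite the equation for $\tilde X$ as
\begin{equation}
\tilde X=K_n*\Big[\xi L^{f}+f+v*(\tilde X\ind_{(\tau_n,T)})+L^{f}*((k-\tilde c)\tilde X)\Big]+\tilde{\cT}\tilde X.\label{split}
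\end{equation}
Here $\tilde{\cT}$ has Brownian kernel $\sigma K_n$ and drift kernel $\tilde\alpha=aK_n-K_n*(v+kL^{f})$. These kernels satisfy (S), since
\[
(\ell_n-L_n*\tilde\alpha)'(t)=d_n^{-1}\int(1-\chi_R(y))(k-y)e^{-yt}\rho_n(dy)\leq0.
\]
Apply $(I-\tilde{\cT})^{-1}$ to \eqref{split}. By Theorem \ref{suff} we obtain $\tilde X=g+\mathcal P\tilde X$, where $g\geq0$ and the linear operator $\mathcal P$ preserves nonnegativity. Convolution with $K_n$ has small norm for the weight $e^{-zt}$ with $z$ large, so $\mathcal P$ is a contraction. Hence $\tilde X=\sum_{i\geq0}\mathcal P^ig\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
By Lemma \ref{safe} and \eqref{apriori}, the values $V(K_n)$ are bounded, and $V(K)$ is finite. Let $C_n^*$ be the optimal plans, and let $\hat C_n$ be the plans of Lemma \ref{safe}.

\emph{Upper bound.} Pass to a subsequence along which $V(K_n)$ tends to its upper limit. Choose convex combinations $\bar C_n$ of $C_n^*,C_{n+1}^*,\dots$ which converge a.e.\ to a plan $C^*$. As in Theorem \ref{opt}, $J(C^*)\geq\limsup V(K_n)$.

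Below, $X^C$ and $F^C$ refer to $(K,w)$. Fix $t<u$. The plan $C_n^*$ is solvent for $K_n$ and satisfies \eqref{budget} with $w_n$. Moreover $\cR_n\to\cR$, and $(w_n,w_n')\to(w,w')$ uniformly on $[u-t,u]$. Hence the negative parts of $X^{C_n^*}$ and of $F_t^{C_n^*}(u)$ tend to zero in $L^1$. By convexity the same holds for $\bar C_n$, and by monotonicity for $\bar C_n\wedge k$. Letting $n\to\infty$ and then $k\to\infty$, and using continuity in $(t,u)$, we get $C^*\in\cA(K,w)$.

\emph{Lower bound.} Let $C\in\cA(K,w)$, and let $C_n$ be given by Lemma \ref{recover}. The plans $(1-\varepsilon)C_n+\varepsilon\hat C_n$ are solvent for $K_n$. By Lemma \ref{safe}, the negative parts of their logarithms are uniformly integrable. Fatou's lemma gives
\[
\liminf V(K_n)\geq J(C)+\Lambda(0)\ln(1-\varepsilon).
\]
Thus $V(K_n)\to V(K,w)=J(C^*)$, and the maximiser $C^*$ is unique by strict concavity.

\emph{Convergence of the plans.} Take $C=C^*$ above and let $\varepsilon$ tend to zero slowly. We obtain plans $C_n'$, solvent for $K_n$, with $C_n'\to C^*$ in measure and $J(C_n')\to J(C^*)$. Since $J(\frac12(C_n'+C_n^*))\leq V(K_n)$,
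\[
\E\int_0^T\lambda\ln\frac{C_n'+C_n^*}{2\sqrt{C_n'C_n^*}}\,dt\to0.
\]
So $C_n^*/C_n'\to1$, and $C_n^*\to C^*$, in measure.

\emph{Proof of (iii).} Let $K=1$ and $\mathcal E(t)=\exp((a-\frac12\sigma^2)t+\sigma B(t))$. Then $X^C=\mathcal E\cdot(\xi-1*(C/\mathcal E))$, so $C$ is solvent exactly when $\int_0^TC/\mathcal E\,dt\leq\xi$ a.s. By Jensen's inequality the optimal plan and its cash flow are
\begin{equation}
C^\circ=\xi\lambda\mathcal E/\Lambda(0),\qquad X^{C^\circ}=\xi\Lambda\mathcal E/\Lambda(0).\label{classical}
\end{equation}
Both maxima are attained and $C^\circ$ is unique. Hence $V(1,w)=V(1)$ if and only if $C^\circ\in\cA(1,w)$. Now
\[
F_t^{C^\circ}(u)=\xi w(u)+\frac{\xi}{\Lambda(0)}\int_0^t\mathcal E(s)\,\frac{\partial}{\partial s}\big[\Lambda(s)w(u-s)\big]ds.
\]
The function $-w'/w$ is nonincreasing, because $w$ is log-convex. So if the derivative under the integral is nonnegative for $u=T$, it is nonnegative for all $u\in(s,T]$, and $F^{C^\circ}\geq0$. Otherwise, for $u=T$, it is negative on an interval $[s_0,t]\subset(0,T)$. The process $\mathcal E$ has full support among positive continuous paths starting at $1$. Considering paths which are very large inside $[s_0,t]$, we get $P(F_t^{C^\circ}(T)<0)>0$.
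\end{proof}

\section{Application: Exponential and fractional memory}

We keep $\pi=0$, $\alpha=aK$ and $\beta=\sigma K$ with $\sigma>0$, and return to the kernel $K(t)=e^{-\kappa t}$ of the Introduction. Here $L=\delta_0+\kappa\,dt$. For $\kappa<0$ this measure is not nonnegative, so no plan is solvent. For $\kappa>0$, the constraints \eqref{budget} reduce to \eqref{cake}. By Jensen's inequality and \eqref{classical},
\begin{equation}
V(e^{-\kappa t})\leq\int_0^T\lambda\ln\frac{\xi\lambda}{\Lambda(0)}\,dt=V(1)-\Big(a-\frac{\sigma^2}2\Big)\int_0^Tt\lambda(t)dt.\label{gap}
\end{equation}
As $\kappa\downarrow0$, Theorem \ref{stab} applies with $w=1$. Since $\Lambda$ is strictly decreasing, the limit is strictly less than $V(1)$, whatever the sign of $a-\sigma^2/2$. After rescaling $a$ and $\sigma$, this shows that $V$ is discontinuous at every constant kernel.

Next, let $\kappa>0$ and suppose that the rate \eqref{merton} kept $X\geq0$ on some interval $[0,T']$, $0<T'<T$. Then $c^0X$ would be a solvent plan for the horizon $T'$. With $\theta=k$ in \eqref{mean}, the function $y=\xi-1*(c^0x)$ would be nonnegative by \eqref{cake}, and
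\[
x'=(a+\sigma k-\kappa-c^0)x+\kappa y,\qquad x(0)=\xi.
\]
This forces $\int_0^{T'}c^0x\,dt\to\infty$ as $k\to\infty$, contradicting $y\geq0$. So Theorem 4.1 of \cite{AOY} fails for these smooth and bounded kernels.

Finally, consider the fractional kernels
\[
K_H(t)=t^{H-1/2}/\Gamma_e(H+\tfrac12),\qquad0<H<1,
\]
where $\Gamma_e$ is Euler's function. For $H>\frac12$ we have $K_H(0+)=0$, so no measure satisfies $K_H*L=1$. For $H<\frac12$ we have $\ell_0=0$ and $\ell(t)=t^{-H-1/2}/\Gamma_e(\frac12-H)$. Near any point of $(0,\frac12]$, the map $H\mapsto K_H$ is continuous into some $L^p$ with $p>2$. As $H\uparrow\frac12$, the limiting shape is $w(t)=1/t$, and $\Lambda(t)w(T-t)$ is the average of $\lambda$ over $[t,T]$. For $\lambda(t)=e^{-rt}$ this average is nondecreasing in $t$ exactly when $r\leq0$. We summarise these conclusions.

\begin{theorem}
Let $\pi=0$, $\alpha=aK$ and $\beta=\sigma K$, with $\sigma>0$.
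\begin{description}
\item[(i)] On $\mathcal M_p$, $p>2$, the optimal utility is $L^p$-continuous precisely at the nonconstant kernels.
\item[(ii)] For $K(t)=e^{-\kappa t}$ there is no solvent plan if $\kappa<0$. If $\kappa>0$, the rate \eqref{merton} is not solvent and \eqref{gap} holds. As $\kappa\downarrow0$, the value tends to that of the memoryless problem with the extra constraint \eqref{cake}, which is strictly less than $V(1)$.
\item[(iii)] The function $H\mapsto V(K_H)$ is finite and continuous on $(0,\frac12)$, and there is no solvent plan for $H>\frac12$. For $\lambda(t)=e^{-rt}$, the limit of $V(K_H)$ as $H\uparrow\frac12$ equals $V(K_{1/2})$ if $r\leq0$, and is strictly smaller if $r>0$.
\end{description}
\end{theorem}

\section{Appendix}

\subsection{Two facts from convex analysis}\label{convex}

We use the following results on $[0,T]\times\Omega$, equipped with the predictable $\sigma$-algebra and the finite measure $dt\times P$.
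\begin{itemize}
\item If $(f_n)$ is bounded in $L^1$, there are convex combinations of $f_n,f_{n+1},\dots$ which converge a.e.\ to an integrable function. This follows from Koml\'os' theorem \cite{Ko}.
\item The polar of a nonempty set $\mathcal D$ of nonnegative measurable functions is the set of $g\geq0$ with $\int fg\leq1$ for all $f\in\mathcal D$. The bipolar of $\mathcal D$ is the smallest set containing $\mathcal D$ which is convex, solid and closed in measure \cite{BS}. Hence, if $\mathcal D$ is convex, every $f$ in the bipolar satisfies $f\leq\liminf f_n$ a.e.\ for some $f_n\in\mathcal D$.
\end{itemize}

\subsection{Completely monotone kernels}\label{cm}

A function on $(0,\infty)$ is completely monotone if it has the form $\int e^{-yt}\rho(dy)$ for a nonnegative measure $\rho$ on $[0,\infty)$.
\begin{itemize}
\item If $K$ is completely monotone, nonzero and integrable near $0$, there are $\ell_0\geq0$ and a completely monotone $\ell$, integrable near $0$, with $\ell_0K+\ell*K=1$. See \cite[Theorem 5.5.4]{GLS}.
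\item Let completely monotone functions $w_n$, with measures $\rho_n$, converge pointwise on $(0,T)$ to a finite limit. Then the limit extends to a completely monotone $w$, its measure is the vague limit of $\rho_n$, and $(w_n,w_n')\to(w,w')$ locally uniformly on $(0,\infty)$. Indeed, for every $t>0$ the measures $(1+y)e^{-yt}\rho_n(dy)$ are bounded and tight, and a limit point is determined by its Laplace transform on an interval.
\end{itemize}

\end{document}
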